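# THE ERMAKOV–ZHIGLYAVSKII RANDOM SEARCH ATTAINS THE MINIMAX EXPONENTS UNDER HÖLDER AND LEVEL-SET CONDITIONS

Claude

*Autonomous unpublished manuscript*

Ermakov and Zhiglyavskii [1] proposed to locate the global maximum of a function observed with noise by alternating two operations on a population of points: selection in proportion to one noisy measurement per point, and a random displacement. Their results concern convergence with unspecified population sizes. They leave open how many measurements the method needs and how it compares with other methods.

We answer both questions in fixed dimension and for bounded noise. We find the minimax exponents of the error and of the cumulative regret on the cube, over classes defined by a Hölder-type condition and by upper and lower power bounds on the volume of level sets. One version of the algorithm of [1], depending only on the space and on the number $T$ of measurements, attains the minimax error in all these classes up to a factor $T^{o(1)}$. A constant population of suitable size does the same for the regret. In part of the parameter range the rates are polynomially better than the guarantees known to us for any algorithm.

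Let $(X,\rho)$ be a compact metric space of diameter at most 1, with closed balls $B_r(x)$ and a Borel probability measure $\mu$. For a bounded positive Borel function $f$ put

$$f^*=\sup f,\qquad \Delta=f^*-f,\qquad g=f/f^*,\qquad A(\tau)=\{x:\Delta(x)\le\tau\}.$$

A measurement at $x$ returns a random variable $\eta(x)$. Our conditions are:

a) given the past and the points to be measured, the measurements are independent, and $\mathbf E\eta(x)=f(x)$;

b) $c_1\le\eta(x)\le1$ for a constant $c_1\in(0,1)$;

c) $\mu(B_{2r}(x))\le C_0\,\mu(B_r(x))$ for all $r>0$, and $\mu(B_r(x))\ge r^n/C_0$ for $0<r\le1$, where $C_0$ and $n$ are positive constants.

Measurements with a known bounded range satisfy b) after an affine change. The algorithm of [1] is specified by population sizes $N_1,\dots,N_S$ and transition probabilities $Q_s$, all fixed in advance.

**Algorithm 1.**

1. *Draw $x_1^{(1)},\dots,x_{N_1}^{(1)}$ independently from $\mu$, and put $s=1$.*

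2. *Measure each point once, obtaining $\eta_i^{(s)}$, and put $p_i^{(s)}=\eta_i^{(s)}/\sum_j\eta_j^{(s)}$.*

3. *If $s=S$, return $\hat x=x_1^{(S)}$.*

4. *Otherwise draw $N_{s+1}$ points independently from $\sum_i p_i^{(s)}Q_s(x_i^{(s)},\cdot)$, increase $s$ by one and return to step 2.*

Write $\mu_s$ for the empirical distribution of generation $s$, and $P_s$ for the unconditional law of one of its points. For any algorithm that measures at $x_1,\dots,x_T$ and returns $\hat x$, the *error* and the *regret* are

$$\mathcal E_T(f)=\mathbf E\Delta(\hat x),\qquad \mathcal R_T(f)=\mathbf E\sum_{k\le T}\Delta(x_k).$$

We now choose the parameters. Put $L=\log T$ and $\Lambda=\lceil\exp\sqrt{L\log L}\,\rceil=T^{o(1)}$. Let $K_R$ be the Metropolis step which proposes $y$ from $\mu(\cdot\mid B_R(x))$ and accepts it with probability $\min\{1,\mu(B_R(x))/\mu(B_R(y))\}$. It is reversible with respect to $\mu$. Set

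$$K=\sum_{k\ge1}\frac{K_{2^{2-k}}}{k(k+1)},\qquad Q_s(x,\cdot)=(1-u_s)\delta_x+u_sK(x,\cdot),\qquad u_s=\frac1{16sL}.\tag{1}$$

Thus a point moves rarely, and on a random scale. For the error we use a shrinking population,

$$N_s=\lfloor T/(2sL)\rfloor,\qquad S=\lfloor\sqrt T/L^2\rfloor,\tag{2}$$

and for the regret a constant one,

$$N_s=N,\qquad S=\lfloor T/N\rfloor,\qquad L\sqrt T\le N\le T.\tag{3}$$

Unused measurements may be made anywhere. For large $T$ both schedules satisfy

$$\sum_{s\le S}N_s\le T,\qquad \sum_{s\le S}N_s^{-1}\le L^{-2}.\tag{4}$$

Fix $\Gamma\ge1$. For $\alpha\ge0$ and $0\le\kappa\le\lambda$ with $\alpha\lambda\le n$, let $\mathcal H(\alpha,\kappa,\lambda)$ consist of the Borel functions $f:X\to[c_1,1]$ such that

d) $\Delta(y)\le\Gamma\,(\Delta(x)+\rho(x,y)^\alpha)$ for all $x,y$;

e) $\Gamma^{-1}\tau^\lambda\le\mu(A(\tau))\le\Gamma\tau^\kappa$ for $0<\tau\le1$.

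Hölder continuity of order $\alpha\le1$ with constant $\Gamma$ implies d). For $\alpha=0$ condition d) is empty. The number of local and global maxima is unrestricted. Put

$$D_q=q+\lambda-\kappa+(\kappa-q)_+\Bigl(1-\frac{\alpha\lambda}{n}\Bigr),\qquad q=1,2.\tag{5}$$

Theorem 2 shows that, under a)–c), Algorithm 1 has error at most $T^{-1/D_2+o(1)}$ and, for suitable $N$, regret at most $T^{D_1/(1+D_1)+o(1)}$. Theorem 3 shows that no algorithm has better exponents on the cube, for $\alpha>0$, large $\Gamma$ and two-valued measurements. Theorem 4 treats the displacements of [1] on the torus when the exponents are known and $0<\alpha\le2$. There the loss is a power of $\log T$, with probability tending to one.

Two boundary cases of (5) are familiar. When $\lambda=n/\alpha$, the lower bound in e) follows from c) and d) up to a constant, and $D_q=q+n/\alpha-\kappa$. These are the rates of zooming and tree-search algorithms [2], [3]; for the error they are also attained with unknown smoothness [4], [5]. Those algorithms use confidence bounds or repeated measurements and lose only logarithmic factors. When $\alpha=0$ and $\kappa=\lambda$, we get $D_q=\max(q,\kappa)$, the rates for bandits with infinitely many arms [6], [7].

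Instance-dependent refinements are studied in [8], [9], but we have not found the general formula (5) in the literature. For $2<\kappa=\lambda<n/\alpha$ it improves strictly on both boundary cases. For example, if $n=8$, $\alpha=1$ and $\kappa=\lambda=4$, they give the errors $T^{-1/6}$ and $T^{-1/4}$, whereas the minimax error is $T^{-1/3+o(1)}$.

For genetic algorithms there are convergence theorems [10], [11], running-time bounds for noisy problems on bit strings [12], and exponential lower bounds for proportional selection in growing dimension [13]. We know of no earlier minimax theorem for such an algorithm over a nonparametric class of multimodal functions.

Several of our ingredients are borrowed. The unbiasedness identity in Lemma 1 is standard for Feynman–Kac particle systems [14]. Harmonic allocation of a budget is used in [5], and steps of random scale are studied in [15]. The trade-off in Theorem 3 follows the method of [4], [16].

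Below, $C$ and $c$ denote positive constants which may change from line to line. They, and the meaning of "large $T$", depend only on the fixed data in the hypotheses. We write $\|h\|=\sup h$ and

$$I_s=\int g^{s-1}d\mu .$$

Condition b) gives

$$e^{-\Delta/c_1}\le g\le1-\Delta\le e^{-\Delta}.\tag{6}$$

The first lemma shows that the population reaches high values of $f$, and the second that it keeps them.

**Lemma 1.** *Assume* a), b), *and let every $Q_s$ preserve $\mu$. Let $2\le t\le S$, and let $h_1,\dots,h_t$ be bounded nonnegative Borel functions with*

$$h_s\le g\,Q_sh_{s+1}\quad(s<t),\qquad w=\int h_1\,d\mu>0 .$$

*Then for every $\delta>0$,*

$$\mathbf P\Bigl\{\sum_{s<t}\mu_s(\Delta)>\log\frac{2\|h_t\|}{w\delta}\Bigr\}\le\delta+\frac{16}{c_1w}\sum_{s\le t}\frac{I_s\|h_s\|}{N_s}.\tag{7}$$

PROOF. By scaling, assume $w=1$. Let $\mathcal F_s$ be the history up to and including the positions of generation $s$, and let $\mathcal G_s$ also include its measurements. Put $Z_1=1$ and $Z_{s+1}=Z_s\sum_i\eta_i^{(s)}/(N_sf^*)$. For bounded $h$,

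$$\mathbf E[Z_{s+1}\mu_{s+1}(h)\mid\mathcal G_s]=\frac{Z_s}{N_sf^*}\sum_i\eta_i^{(s)}\,Q_sh(x_i^{(s)}).\tag{8}$$

The conditional mean of (8) given $\mathcal F_s$ is $Z_s\mu_s(gQ_sh)$. By iteration, $\mathbf EZ_s=\mathbf E\,g(X_1)\cdots g(X_{s-1})$, where $(X_j)$ is the Markov chain with initial law $\mu$ and transitions $Q_j$. Each $X_j$ has law $\mu$, so Hölder's inequality gives

$$\mathbf EZ_s\le I_s.\tag{9}$$

Let $\Phi(y)=(1-y)_+^2$. If $Y$ is a sum of independent variables with values in $[0,b]$, then

$$\mathbf E\Phi(Y)\le\Phi(\mathbf EY)+2b.\tag{10}$$

Indeed, with $m=\mathbf EY$ we have $\operatorname{Var}Y\le bm$. If $m\le2$, Taylor's formula gives $\mathbf E\Phi(Y)\le\Phi(m)+\operatorname{Var}Y$. If $m>2$, Chebyshev's inequality gives $\mathbf E\Phi(Y)\le\mathbf P\{Y<1\}\le bm/(m-1)^2\le2b$.

Define

$$W_s=Z_s\mu_s(h_s),\qquad W_s'=\frac{Z_s}{N_s}\sum_i\frac{\eta_i^{(s)}}{f(x_i^{(s)})}\,h_s(x_i^{(s)}).$$

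Given $\mathcal F_s$, the variable $W_s'$ has mean $W_s$ and is a sum of independent terms bounded by $Z_s\|h_s\|/(c_1N_s)$. Given $\mathcal G_s$, the variable $W_{s+1}$ is a sum of independent terms bounded by $Z_{s+1}\|h_{s+1}\|/N_{s+1}$, and by (8) its mean is at least $W_s'$. Also $\mathbf EW_1=1$.

Apply (10) successively to $W_1,W_1',W_2,\dots,W_t$. Since $\Phi$ is nonincreasing and $\Phi(1)=0$, we obtain from (9)

$$\mathbf P\{W_t<\tfrac12\}\le4\,\mathbf E\Phi(W_t)\le\frac{16}{c_1}\sum_{s\le t}\frac{I_s\|h_s\|}{N_s}.$$

Outside this event $Z_t\ge1/(2\|h_t\|)$. Finally, by (6), $Z_s\exp\sum_{j<s}\mu_j(\Delta)$ is a supermartingale starting from 1. At time $t$ it exceeds $1/\delta$ with probability at most $\delta$. The two estimates give (7). ∎

**Lemma 2.** *Assume* a), b), *and suppose that $Q_s(x,\{x\})\ge1-u_s$, where $u_s\le1/s$ and $\sum_{s<S}u_s\le1/8$. Put $v=\sum_{s\le S}N_s^{-1}$. Then for $0<\tau\le1$ and positive integers $t,s$ with $2t\le s\le S$,*

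$$P_s\{\Delta>2\tau\}\le\mathbf P\{\mu_j(A(\tau))<\tfrac12\text{ for all }j\le t\}+2e^{-c/v}+\frac C{\tau s}.$$

PROOF. We may assume that $v$ is smaller than a constant depending on $c_1$, since otherwise the claim is trivial for small $c$.

Fix the positions $x_1,\dots,x_N$ of a generation and an index $i$. Put $V=c_1+\sum_{k\ne i}\eta_k$ and $m=\mathbf EV$. Then $p_i\le\eta_i/V$, and $V$ is independent of $\eta_i$. Moreover $V\ge c_1N$, $\operatorname{Var}V\le N$ and $m\ge\sum_kf(x_k)-1$. Since

$$\mathbf E\frac1V=\frac1m+\mathbf E\frac{(V-m)^2}{m^2V}\le\frac1m\Bigl(1+\frac1{c_1^2N}\Bigr),$$

we get

$$\mathbf Ep_i\le e^{C/N}\frac{f(x_i)}{\sum_kf(x_k)}.\tag{11}$$

Let $a_j=\mu_j(A(\tau))$, and let $\tilde a_j$ be the sum of the $p_i^{(j)}$ over the points in $A(\tau)$. Points outside $A(\tau)$ have smaller values of $f$ than points inside. Summing (11) over the former, and then using the assumption on $Q_j$, we find

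$$\mathbf E[\tilde a_j\mid\mathcal F_j]\ge a_j-C/N_j,\qquad \mathbf E[a_{j+1}\mid\mathcal G_j]\ge\tilde a_j-u_j.\tag{12}$$

We use the bounded differences inequality [17]. It states that if $\xi$ is a function of independent arguments, and changing the $i$th argument changes $\xi$ by at most $d_i$, then $\mathbf Ee^{z(\xi-\mathbf E\xi)}\le\exp(z^2\sum d_i^2/8)$ for real $z$. One measurement changes $\tilde a_j$ by at most $1/(c_1N_j)$, and one new point changes $a_{j+1}$ by at most $1/N_{j+1}$.

Consider the martingale whose successive increments are $\tilde a_j-\mathbf E[\tilde a_j\mid\mathcal F_j]$ and $a_{j+1}-\mathbf E[a_{j+1}\mid\mathcal G_j]$. By the exponential maximal inequality it stays in $[-\frac1{16},\frac1{16}]$ with probability at least $1-2e^{-c/v}$. On this event (12) implies

$$a_k\ge a_j-\tfrac18-\tfrac18-Cv\ge a_j-\tfrac38\qquad(j\le k\le S).\tag{13}$$

Now let $b_j=\mu_j\{\Delta>2\tau\}$. If $a_j\ge1/8$ and $b_j>0$, then $\mu_j(f)$ exceeds the average of $f$ over the points with $\Delta>2\tau$ by at least $\tau/8$. As $\mu_j(f)\le1$, inequality (11) shows that on $\{a_j\ge1/8\}$

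$$\mathbf E[b_{j+1}\mid\mathcal F_j]\le e^{C/N_j}(1-\tau/8)\,b_j+u_j .$$

Let $J_j$ be the indicator that $a_k\ge1/8$ for all $t\le k<j$. Multiply the last inequality by $J_{j+1}$, take expectations, and iterate from $j=\lceil s/2\rceil$. This gives

$$\mathbf E\,b_sJ_s\le e^{Cv}\Bigl(e^{-\tau\lfloor s/2\rfloor/8}+\frac{16}{\tau s}\Bigr)\le\frac C{\tau s}.$$

If (13) holds and $a_j\ge1/2$ for some $j\le t$, then $J_s=1$. Since $P_s\{\Delta>2\tau\}=\mathbf Eb_s$, the claim follows. ∎

The lemmas already give convergence with explicit populations, without the hypothesis in Theorem 1 of [1] that mass persists near the maximum.

**Corollary 1.** *Assume* a)–c), *use* (1), (2), *and suppose that $\mu(A(\tau))>0$ for all $\tau>0$. Then $\Delta(\hat x)\to0$ in probability as $T\to\infty$. In particular, if $f$ is continuous with a unique maximizer $x^*$, then $P_S$ converges weakly to $\delta_{x^*}$.*

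PROOF. Fix small $\tau,\delta>0$ and take $h_s=1_{A(\tau)}\prod_{j=s}^{t-1}\bigl[(1-u_j)e^{-\tau/c_1}\bigr]$. For a sufficiently large $t$, independent of $T$, the logarithm in (7) is at most $2\tau(t-1)/c_1$. So with probability at least $1-\delta-o(1)$, some generation $j<t$ has $\mu_j(A(4\tau/c_1))\ge1/2$. Lemma 2 gives $\limsup P_S\{\Delta>8\tau/c_1\}\le\delta$. ∎

To obtain rates we describe a route towards the maximum by a probability measure $\nu$ and its smoothings, with densities

$$\pi_r(x)=\int\frac{1_{B_r(y)}(x)}{\mu(B_r(y))}\,\nu(dy),\qquad r>0 .$$

The algorithm does not know the route. The next theorem holds for each route, and hence for the best one.

**Theorem 1.** *Assume* a)–c), *use the kernels* (1) *with any populations satisfying* (4), *and let $T$ be large. Let $2\le t\le s\le S$, and suppose that*

f) *there are a probability measure $\nu$, radii $1\ge r_1\ge\dots\ge r_t\ge0$, each either zero or at least $T^{-L}$, and numbers $M_1\le\dots\le M_t\le T^L$, such that for every $j\le t$*

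$$B_{r_j}(y)\subset A(1/j)\ \text{ for }\nu\text{-almost all }y,\qquad \pi_{r_j}\le M_j .$$

*If $r_t=0$, it is required here that $\nu$ have a density $\pi_0$ with respect to $\mu$ which vanishes outside $A(1/t)$.*

*Then*

$$P_s\Bigl\{\Delta>\frac{16L^2}t\Bigr\}\le\Lambda^C\sum_{j\le t}\frac{I_j\,M_{\min(\Lambda^2j,\,t)}}{N_j}+\frac{Ct}s ,\tag{14}$$

*where $C$ depends only on $c_1$ and $C_0$.*

PROOF. We first show that, with $\theta=cL^{-4}\le1$,

$$K\pi_{r'}\ge\theta\,\pi_r\qquad\text{if }0\le r'\le r\text{ and }T^{-L}\le r\le1.\tag{15}$$

Choose $k\ge1$ so that $R=2^{2-k}$ lies in $[2r,4r)$. Its weight in (1) is at least $cL^{-4}$. If $x,x'\in B_r(y)$, then $\rho(x,x')\le R$, and both $B_R(x)$ and $B_R(x')$ lie in $B_{8r}(y)$. Hence the density of an accepted move of $K_R$ from $x$ to $x'$ is at least $C_0^{-3}/\mu(B_r(y))$. Now $\pi_{r'}$ is the density of a point $x'$ obtained by drawing $y$ from $\nu$ and then $x'$ from $\mu(\cdot\mid B_{r'}(y))$, with $x'=y$ if $r'=0$. Averaging over $(y,x')$ proves (15).

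Next we construct functions for Lemma 1. They describe a line of descent which moves at most once in each of the intervals $[\Lambda^{i-1},\Lambda^i)$. Let $\ell\ge0$ satisfy $\Lambda^\ell<t\le\Lambda^{\ell+1}$, so that $\ell\le\sqrt{L/\log L}$. For $0\le i\le\ell$ let $\psi_i=\pi_{r_j}$ with $j=\min(\Lambda^{i+1},t)$. This probability density vanishes outside $A(1/j)$.

For $1\le i\le\ell$ put $\theta_i=0$ if $\psi_i=\psi_{i-1}$, and $\theta_i=\theta$ otherwise. By (15), $K\psi_i\ge\theta_i\psi_{i-1}$ in both cases. Put $\omega=\theta/(16L)$ and $U_{i,j}=\sum_{k=j}^{\Lambda^i-1}u_k$, and define

$$\chi_1=\omega^\ell\psi_0,\qquad
\chi_j=\omega^{\ell-i}(\psi_i+\theta_iU_{i,j}\psi_{i-1})\quad(\Lambda^{i-1}<j\le\Lambda^i),\qquad
\chi_j=\psi_\ell\quad(\Lambda^\ell<j\le t).$$

In particular $\chi_{\Lambda^i}=\omega^{\ell-i}\psi_i$. For $\Lambda^{i-1}\le j<\Lambda^i$,

$$Q_j\chi_{j+1}\ge(1-u_j)(\chi_{j+1}+u_jK\chi_{j+1})\ge(1-u_j)\,\omega^{\ell-i}(\psi_i+\theta_iU_{i,j}\psi_{i-1})\ge(1-u_j)\chi_j .$$

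The last step is an equality unless $j=\Lambda^{i-1}$. In that case it follows from $U_{i,j}\ge1/(16L)$ if $\theta_i=\theta$, and from $\psi_i=\psi_{i-1}$ if $\theta_i=0$. The inequality $Q_j\chi_{j+1}\ge(1-u_j)\chi_j$ is immediate for $\Lambda^\ell\le j<t$.

Let $\gamma_j=\Lambda^{-i}$ for $\Lambda^{i-1}\le j<\Lambda^i$, $1\le i\le\ell$, and let $\gamma_j=1/t$ for $\Lambda^\ell\le j<t$. Then $\chi_j$ vanishes outside $A(\gamma_j)$, and $\sum_j\gamma_j\le\ell+1$. By (6), the functions

$$h_j=\chi_j\prod_{k=j}^{t-1}\bigl[(1-u_k)e^{-\gamma_k/c_1}\bigr]$$

satisfy $h_j\le gQ_jh_{j+1}$. Since $\sum_{k<S}u_k\le1/8$, they also satisfy

$$\|h_j\|\le2M_{\min(\Lambda^2j,\,t)},\qquad w\ge\tfrac78\,\omega^\ell e^{-(\ell+1)/c_1}\ge\Lambda^{-C}.$$

Apply Lemma 1 with $\delta=1/T$. The logarithm in (7) is at most $2L^2$. Therefore, except with probability at most $1/T$ plus the first term on the right of (14), some $j<t$ has $\mu_j(\Delta)\le4L^2/t$. For that $j$ and $\tau=8L^2/t$ we have $\mu_j(A(\tau))\ge1/2$.

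If $\tau>1$ or $s<2t$, inequality (14) is trivial. Otherwise it follows from Lemma 2, because $v\le L^{-2}$ and $1/T+2e^{-cL^2}\le Ct/s$. ∎

**Theorem 2.** *Assume* a)–c), *use the kernels* (1), *and let $T$ be large. For every $f\in\mathcal H(\alpha,\kappa,\lambda)$ the populations* (2) *give*

$$\mathcal E_T(f)\le\Lambda^C\,T^{-1/D_2},$$

*and the populations* (3) *give*

$$\mathcal R_T(f)\le\Lambda^C\,(N+TN^{-1/D_1}).$$

*In particular, $N=\lceil LT^{D_1/(1+D_1)}\rceil$ gives $\mathcal R_T(f)\le\Lambda^CT^{D_1/(1+D_1)}$.*

PROOF. By (6) and e),

$$I_j\le e\int_0^\infty je^{-j\tau}\mu(A(\tau))\,d\tau\le Cj^{-\kappa}.\tag{16}$$

For $2\le t\le S$ let $\nu=\mu(\cdot\mid A(1/(2\Gamma t)))$. Its density is at most $Ct^\lambda$.

Suppose first that $\alpha>0$, and take $r_j=(2\Gamma j)^{-1/\alpha}$. The inclusions in f) follow from d). Condition c) gives $\pi_r\le C_0r^{-n}$. It also gives $\mu(B_r(y))\ge\mu(B_r(x))/C_0$ whenever $\rho(x,y)\le r$, so that $\pi_r\le Ct^\lambda$. Thus, for large $T$, condition f) holds with

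$$M_j=C\min(j^{n/\alpha},\,t^\lambda).$$

The function $j^{q-\kappa}\min(j^{n/\alpha},t^\lambda)$ increases up to $j=t^{\alpha\lambda/n}$ and is monotone from there to $j=t$. Its maximum on $[1,t]$ is therefore $t^{D_q}$, and

$$\sum_{j\le t}j^{q-1-\kappa}\min(j^{n/\alpha},\,t^\lambda)\le2L\,t^{D_q}.\tag{17}$$

Replacing $j$ by $\Lambda^2j$ in $M_j$ costs at most a factor $\Lambda^{2n/\alpha}$. Hence

$$\sum_{j\le t}j^{q-1}I_j\,M_{\min(\Lambda^2j,\,t)}\le\Lambda^Ct^{D_q},\qquad q=1,2.\tag{18}$$

If $\alpha=0$, take $r_j=0$ and $M_j=Ct^\lambda$. Then (18) holds again, since $D_q=\lambda+(q-\kappa)_+$.

For the populations (2), the first term on the right of (14) is now at most $\Lambda^Ct^{D_2}/T$; in this case put $t_*=\min(T^{1/D_2},s)$. For (3) it is at most $\Lambda^Ct^{D_1}/N$; put $t_*=\min(N^{1/D_1},s)$. Since $D_q\ge1$, in both cases

$$P_s\{\Delta>16L^2/t\}\le\Lambda^C\,t/t_*$$

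for $2\le t\le t_*$, and trivially for larger $t$. Taking $t=\lceil16L^2/\varepsilon\rceil$ gives $P_s\{\Delta>\varepsilon\}\le\Lambda^C/(\varepsilon t_*)$ for $0<\varepsilon\le1$. Integration over $\varepsilon\in[1/t_*,1]$ yields

$$\int\Delta\,dP_s\le\Lambda^C/t_* .$$

For (2), take $s=S$ and note that $S\ge T^{1/D_2}/(2L^2)$, because $D_2\ge2$. For (3), multiply by $N$ and sum over $s\le S$. The unused measurements add at most $N$. ∎

Regularity is needed only at some of the maximizers, and a large set of such maximizers improves the rate.

**Corollary 2.** *Assume* a)–c) *and the upper bound in* e). *Let $\alpha>0$ and $0\le\gamma\le n$. Suppose that a probability measure $\nu$ satisfies $\nu(B_r(x))\le\Gamma r^\gamma$ for all $x$ and $r>0$, and that $\Delta(x)\le\Gamma\rho(x,y)^\alpha$ for all $x\in X$ and $y\in\operatorname{supp}\nu$. Then the bounds of Theorem 2 hold with $D_q$ replaced by $q+(n-\gamma)/\alpha-\kappa$.*

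PROOF. Condition f) holds with $r_j=(\Gamma j)^{-1/\alpha}$ and $M_j=Cj^{(n-\gamma)/\alpha}$. Since $1\le M_j\,\mu(A(1/j))$ for every $j$, we have $(n-\gamma)/\alpha\ge\kappa$. Thus (16) gives (18) with the new exponents, which are at least $q$. The rest of the preceding proof is unchanged. ∎

The case $\gamma=0$ requires regularity at a single maximizer. We turn to lower bounds, which apply to all sequential randomized algorithms, including those that know the class.

**Theorem 3.** *Let $X=[0,1]^n$ with the maximum metric and Lebesgue measure, and let the measurements take only the values $c_1$ and $1$. Let $\alpha>0$ and $0\le\kappa\le n/\alpha$. For sufficiently large $\Gamma$ there is $c>0$ such that, for every $\lambda\in[\kappa,n/\alpha]$, every $T$ and every algorithm,*

$$\sup_{\mathcal H(\alpha,\kappa,\lambda)}\mathcal E_T\ge cT^{-1/D_2},\qquad \sup_{\mathcal H(\alpha,\kappa,\lambda)}\mathcal R_T\ge cT^{D_1/(1+D_1)}.\tag{19}$$

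*Moreover, if $N\ge1$ and the algorithm has $\mathcal R_T\le N$ throughout $\mathcal H(\alpha,\kappa,\kappa)$, then*

$$\sup_{\mathcal H(\alpha,\kappa,\lambda)}\mathcal R_T\ge cTN^{-1/D_1}.\tag{20}$$

PROOF. Let $E$ be the $n$th Cartesian power of a symmetric self-similar Cantor set in $[0,1]$ of dimension $1-\alpha\kappa/n$. For dimensions 0 and 1 use a point and the whole interval. For $r\le1$ the $r$-neighbourhood of $E$, in $X$ or in $\mathbb R^n$, has volume of order $r^{\alpha\kappa}$.

Fix a function $\bar f$, with values in a compact subinterval of $(c_1,1)$, whose gap $\bar\Delta$ satisfies d) and e) with $\lambda=\kappa$ and some constant $\Gamma_0$. An example is $(1+c_1)/2-c\rho(x,E)^\alpha$. We shall perturb $\bar f$.

Fix $q\in\{1,2\}$ and a small $\varepsilon>0$. Put $\sigma=\varepsilon$ if $\kappa\le q$, and $\sigma=\varepsilon^{\alpha\lambda/n}$ if $\kappa>q$. Then $\sigma\to0$ with $\varepsilon$, uniformly in $\lambda$, and

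$$\varepsilon\le\sigma,\qquad \sigma^{n/\alpha}\le\varepsilon^\lambda\le\varepsilon^\kappa\le\sigma^\kappa,\qquad \sigma^{q-\kappa}\varepsilon^\lambda=\varepsilon^{D_q}.\tag{21}$$

Put $R=a\sigma^{1/\alpha}$. A maximal $3R$-separated subset of $\{\bar\Delta\le\sigma\}$ has at least $\sigma^\kappa/(\Gamma_0(6R)^n)$ points. For a small constant $a$ this is at least $6\sigma^{\kappa-n/\alpha}$. Enclose each point in a cube of side $R$ contained in $X$. These cubes are at mutual distance at least $R$.

Let $m=\lceil\sigma^\kappa\varepsilon^{-\lambda}\rceil$, $v_0=\varepsilon^\kappa$ and $v_1=\dots=v_m=\varepsilon^\lambda$. By (21) there are enough cubes to form disjoint groups numbered $0,\dots,m$, with $\lceil v_i\sigma^{-n/\alpha}\rceil$ cubes in group $i$. The total volume of group $i$ is of order $v_i$.

Divide each cube into equal subcubes with side between $a\varepsilon^{1/\alpha}/2$ and $a\varepsilon^{1/\alpha}$, and place a scaled copy of $E$ in each subcube. Let $F_i$ be the union of the copies in group $i$, and put

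$$d_i(x)=(b\,\rho(x,F_i))^\alpha,$$

where $b\ge2/a$ is a large constant. Then

$$\mu\{d_i\le\tau\}\asymp v_i\min(1,\tau/\varepsilon)^\kappa\quad(\tau\le\sigma),\qquad \mu\{d_i\le\tau\}\le C\tau^\kappa\quad(\tau\ge\sigma).\tag{22}$$

For $\tau\le\varepsilon$ this follows by adding the contributions of the subcubes. For $\varepsilon\le\tau\le\sigma$ the set contains $\{d_i\le\varepsilon\}$ and lies in the $R$-neighbourhood of the cubes of group $i$. For $\tau\ge\sigma$ it lies in $\{\bar\Delta\le C\tau\}$, by d).

Define

$$G=\bar\Delta+2\varepsilon,\qquad G_0=\min(G,\,d_0+\varepsilon),\qquad G_i=\min(G_0,\,d_i)\quad(1\le i\le m),$$

and $f_i=\sup\bar f+2\varepsilon-G_i$ for $0\le i\le m$. The gap of $f_0$ is $G_0-\varepsilon$, and for $i\ge1$ the gap of $f_i$ is $G_i$.

Let $V_i=\{d_i<G\}$. If $x\in V_i$ and $u=\rho(x,F_i)$, then d) gives

$$(bu)^\alpha<G(x)\le\Gamma_0\bigl(\sigma+(u+R)^\alpha\bigr)+2\sigma .$$

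For large $b$ this forces $u<R/3$. Hence $V_0,\dots,V_m$ are disjoint, and $G\le C\sigma$ on each of them. In particular $|f_i-\bar f|\le C\sigma$, so all the $f_i$ take values in a fixed compact subinterval of $(c_1,1)$.

We check that the $f_i$ belong to the required classes. The inequality in d) holds for $\bar\Delta$ and for each $d_i$, and it is preserved by adding nonnegative constants and by taking minima. The upper bound in e) follows from (22) and the corresponding bound for $\bar\Delta$. For the lower bound, the level set of $f_i$ contains $\{\bar\Delta\le\tau/2\}$ when $\tau\ge4\varepsilon$. When $\tau<4\varepsilon$ it contains $\{d_i\le\tau/4\}$, whose measure is at least $cv_i(\tau/4\varepsilon)^\kappa$. Therefore, for a constant $\Gamma$ independent of $\varepsilon$ and $\lambda$,

$$f_0\in\mathcal H(\alpha,\kappa,\kappa)\subset\mathcal H(\alpha,\kappa,\lambda),\qquad f_1,\dots,f_m\in\mathcal H(\alpha,\kappa,\lambda).$$

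Let $i\ge1$. Outside $V_i$ we have $f_i=f_0$, and the gap of $f_i$ is at least $\varepsilon$. On $V_i$ we have $0\le f_i-f_0\le G$, and the gap of $f_0$ equals $G-\varepsilon\ge G/2\ge\varepsilon$.

Let $\mathbf P_i$ be the law of the entire run under $f_i$. The Kullback–Leibler divergence for one measurement is at most $C(f_i-f_0)^2$. By the chain rule,

$$\sum_{i=1}^m\mathrm{KL}(\mathbf P_0,\mathbf P_i)\le C\,\mathbf E_0\sum_{k\le T}G(x_k)^2\,1_{V_1\cup\dots\cup V_m}(x_k)\le C\min\{T\sigma^2,\ \sigma\mathcal R_T(f_0)\}.$$

By (21), for some $i\ge1$ the divergence is at most $CT\varepsilon^{D_2}$ if $q=2$, and at most $C\mathcal R_T(f_0)\varepsilon^{D_1}$ if $q=1$. Take $\varepsilon=cT^{-1/D_2}$ in the first case. In the second case, under the hypothesis of (20), take $\varepsilon=cN^{-1/D_1}$. For small $c$, Pinsker's inequality bounds the total variation distance between $\mathbf P_0$ and $\mathbf P_i$ by $1/2$. Thus every statistic $\xi\in[0,1]$ satisfies

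$$\mathbf E_0\xi+\mathbf E_i(1-\xi)\ge\tfrac12 .$$

For $q=2$ take $\xi=1_{V_i}(\hat x)$. This gives $\mathcal E_T(f_0)+\mathcal E_T(f_i)\ge\varepsilon/2$, and hence the first bound in (19). For $q=1$ let $\xi$ be the fraction of measurements made in $V_i$. This gives $\mathcal R_T(f_0)+\mathcal R_T(f_i)\ge T\varepsilon/2$, and hence (20). The second bound in (19) follows from (20) with $N=\max(1,\sup_{\mathcal H(\alpha,\kappa,\lambda)}\mathcal R_T)$. ∎

If $\alpha\le1$ and $\bar f$ is Hölder continuous of order $\alpha$, then so are the $f_i$, with a bounded constant. The exponents are therefore the same for ordinary Hölder functions satisfying e).

Inequality (20) also shows that the population size alone realizes every achievable trade-off between the classes with different $\lambda$.

**Corollary 3.** *In the setting of Theorem 3, let $T$ be large and let an arbitrary algorithm be given. There is a population size $N$ such that, simultaneously for all $\lambda\in[\kappa,n/\alpha]$, the worst-case regret of Algorithm 1 with* (1), (3) *over $\mathcal H(\alpha,\kappa,\lambda)$ is at most $\Lambda^C$ times that of the given algorithm.*

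PROOF. Let $N'$ be the worst-case regret of the given algorithm over $\mathcal H(\alpha,\kappa,\kappa)$. Then $N'\le T$, and $N'\ge c\sqrt T$ by (19). By inclusion of the classes and (20), its worst-case regret over $\mathcal H(\alpha,\kappa,\lambda)$ is at least $c\,(N'+T(N')^{-1/D_1})$. Apply Theorem 2 with $N=\lceil\max(N',L\sqrt T)\rceil$, which lies between $N'$ and $CLN'$. The constants in its proof are bounded for $\lambda\in[\kappa,n/\alpha]$. ∎

Finally we consider the displacements of Corollary 3 in [1], where every point moves in every generation. We work on the torus to avoid a boundary. For $\alpha<2$ the step sizes below are summable, as that corollary requires.

**Theorem 4.** *Let $X=\mathbb R^n/\mathbb Z^n$ with the maximum metric and Lebesgue measure. Assume* a), b), *and let $f\in\mathcal H(\alpha,\kappa,\lambda)$ with $0<\alpha\le2$. Let $Q_s(y,\cdot)$ be the law of $y+\beta_s\zeta$, where $\zeta$ has a fixed continuous symmetric density $\varphi$ of bounded support and*

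$$\beta_s=s^{-1/2}(sL)^{-1/\alpha}.$$

*Put $T'=T/L^{3+n/\alpha}$. For large $T$, each of the following holds with probability at least $1-C/L$.*

(i) *If $S=\lfloor(T')^{1/D_2}\rfloor$ and $N_s=\lfloor T/(2sL)\rfloor$, a uniformly chosen point of a uniformly chosen generation has $\Delta\le L^CT^{-1/D_2}$.*

(ii) *If $S=\lfloor(T')^{1/(1+D_1)}\rfloor$ and $N_s=\lfloor T/S\rfloor$, the sum of $\Delta$ over all measured points is at most $L^CT^{D_1/(1+D_1)}$.*

PROOF. Let $Y_S$ be uniform on $A(1/S)$, with density $h_S\le\Gamma S^\lambda$. For $s<S$ put $Y_s=Y_{s+1}+\beta_s\zeta_s$, with independent copies $\zeta_s$ of $\zeta$, and put $h_s=gQ_sh_{s+1}$. By d) and $\alpha\le2$,

$$\mathbf E\Delta(Y_s)\le\frac\Gamma S+C\Bigl(\sum_{j\ge s}\beta_j^2\Bigr)^{\alpha/2}\le\frac\Gamma S+\frac C{sL}.$$

Symmetry of the kernels, (6) and Jensen's inequality now give

$$w=\mathbf E\prod_{s<S}g(Y_s)\ge\exp\Bigl(-c_1^{-1}\sum_{s<S}\mathbf E\Delta(Y_s)\Bigr)\ge c .$$

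We claim that

$$\|h_s\|\le C\min\{(sL)^{n/\alpha},\,S^\lambda\}.\tag{23}$$

Since $h_s\le Q_s\cdots Q_{S-1}h_S\le\Gamma S^\lambda$ and $\lambda\le n/\alpha$, only the first bound for $2s<S$ needs proof. In that case $\|h_s\|$ is at most the supremum of the density of $\sum_{j=s}^{2s}\beta_j\zeta_j$. The support of this sum has diameter at most $CL^{-1/\alpha}<1$, so the density may be computed in $\mathbb R^n$.

The characteristic function $\hat\varphi$ is square integrable and satisfies $|\hat\varphi(z)|\le e^{-c\min(|z|^2,1)}$. Hence $\int|\hat\varphi|^k\le Ck^{-n/2}$ for $k\ge2$. By Fourier inversion and Hölder's inequality, the density is at most

$$\beta_{2s}^{-n}\int|\hat\varphi|^{s+1}\le C(sL)^{n/\alpha},$$

which proves (23).

Apply Lemma 1 with $t=S$ and $\delta=1/T$. By (16), (17) and (23), the right side of (7) is at most $1/T+CL^{2+n/\alpha}S^{D_2}/T$ in case (i), and at most $1/T+CL^{1+n/\alpha}S^{1+D_1}/T$ in case (ii). Both are at most $C/L$. Outside the exceptional event, $\sum_{s\le S}\mu_s(\Delta)\le CL$. Assertion (i) follows by Markov's inequality, and (ii) by multiplying by the population size. ∎

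We close with the limits of these results. The budget $T$ is known in advance, and the constants depend on the dimension, so there is no conflict with the lower bounds in growing dimension in [13]. We do not know whether the factor $\exp(C\sqrt{\log T\log\log T})$ in Theorem 2 can be replaced by a power of $\log T$ for the kernels (1).

The argument keeps the central object of [1], the powers of $f$, which enter through the integrals $I_s$. It never requires a generation to approximate the distribution proportional to $f^s\,d\mu$. It needs only that one family of lines of descent survive, and Lemma 1 gives a population size sufficient for this. By Theorem 3, the resulting number of measurements has the optimal exponent in the classes $\mathcal H(\alpha,\kappa,\lambda)$, $\alpha>0$, on the cube.
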